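# The optimal error exponent for benign overfitting by gradient methods in leaky ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model overfits benignly when it fits corrupted labels at little cost in test error. We ask how small this cost can be for two-layer leaky ReLU networks in the model of Karhadkar et al. (2024), where $k$ of $n$ points from two Gaussian clusters in $\mathbb R^d$ have flipped labels. For gradient descent (GD) on the hinge loss with leak $\alpha$, they place the negative logarithm of the test error between constant multiples of $\alpha^2d/k$ and $d/(\alpha k)$. We prove a lower bound on the error for gradient methods with any nonincreasing loss and any step sizes, batches or momentum. For fixed $\alpha>0$ and $d/n\to\infty$, it limits the exponent to $(1+o(1))\,d/(2V)$ for an explicit $V\ge k/4$. Over a range of signal strengths we show that hinge-loss GD attains this limit, constant included. Width and nonlinearity therefore improve on linear models by at most a factor of four in the exponent. Neither result needs nearly orthogonal data.

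## 1 Introduction

A network trained until it fits every label of a noisy sample can still predict well. Most proofs of such *benign overfitting* for shallow classifiers assume nearly orthogonal inputs, which requires a very large dimension. Karhadkar, George, Murray, Montúfar and Needell (2024) removed this requirement for leaky ReLU networks trained by GD on the hinge loss. When $d=\Omega(n)$, $k=O(\alpha^2n)$ and the signal is strong enough, they prove

$$\exp\Big(-\frac{Cd}{\alpha k}\Big)\le\text{test error}\le\exp\Big(-\frac{\alpha^2d}{Ck}\Big).\tag{1}$$

The exponents differ by a factor of order $\alpha^{-3}$, and both bounds are empty for ReLU. The lower bound also concerns only one algorithm. It leaves open whether a small leak, or another loss, initialization or schedule, could make overfitting much cheaper.

In this work we determine how far such choices can improve (1). For signal strength $\gamma\in(0,1)$, define

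$$r=\frac{\gamma}{1-\gamma},\qquad \theta=\frac{(1+\alpha)^2}{2(1+\alpha^2)}\in\Big[\frac12,1\Big],\qquad V=\theta^2k+\frac{(\theta k+1/r)^2}{n-k}.\tag{2}$$

We show that the best error exponent available to gradient methods is $d/(2V)$. When $\gamma k\to\infty$, this is asymptotic to

$$\frac{2(1+\alpha^2)^2}{(1+\alpha)^4}\Big(1-\frac kn\Big)\frac dk .$$

The leading factor rises from $1/2$ for linear models to $2$ for ReLU networks.

### 1.1 Summary of contributions

- In Theorem 3.1, we bound from below the error of every interpolating network that a gradient method can reach when $d=\Omega(n)$. The bound covers all small initializations at every width. At moderate signal strength and polynomial width it also covers Gaussian initializations of every scale.
- In Corollary 3.2, we replace $d/\alpha$ in the lower bound of (1) by $d+n\log(e/\alpha)$.
- In Theorem 3.3, we show that the exponent $d/(2V)$ is attained by full-batch GD on the hinge loss, using a paired Gaussian initialization and one large first step. This holds for every $\alpha\in[0,1]$, constant noise rates up to $1/3$, and $20/n\le\gamma\ll(n\log n)^{-1/2}$.

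### 1.2 Related work

Benign overfitting is best understood for linear models (Bartlett et al., 2020; Chatterji and Long, 2021; Tsigler et al., 2025). Wen et al. (2022) prove a constant error floor for linear interpolators of a noisy mixture when $d$ is proportional to $n$. Like them, we average the constraints of the corrupted points. Donhauser et al. (2022) and Buna et al. (2026) give further lower bounds that hold for all linear interpolators.

For shallow networks, Frei et al. (2022, 2023), Xu and Gu (2023) and George et al. (2023) treat nearly orthogonal data. Hashimoto (2026) obtains upper and lower bounds for the limit of GD on the exponential loss without label noise. These match up to constants that depend on the leak. The closest work is Karhadkar et al. (2024). We take two ideas from them: testing the network at both $x$ and $-x$ to reduce to its linear part, and comparing the coefficients of different neurons through the leak. We know of no earlier lower bound for these networks that is uniform over gradient methods and has a sharp constant.

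Our construction uses lazy training with paired neurons (Jacot et al., 2018; Chizat et al., 2019). Its gain over linear models comes from the known fact that the nonlinear part of a kernel acts as a ridge term (El Karoui, 2010; Liang and Rakhlin, 2020; Montanari and Zhong, 2022). Our lower bound shows that feature learning cannot increase this gain. The termination proof is a perceptron argument, as in Brutzkus et al. (2018).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\Phi$ for the standard normal distribution function. Unless stated otherwise, $C$ is a positive absolute constant whose value may vary.

### 2.1 Data model

Fix a unit vector $v\in\mathbb R^d$ and a set $\mathcal B\subset[n]$ of $k\ge1$ corrupted indices, and let $\mathcal G=[n]\setminus\mathcal B$. The inputs are

$$x_i=\sqrt\gamma\,y_iv+\sqrt{1-\gamma}\,n_i,\qquad n_i\sim\mathcal N\big(0,d^{-1}(I-vv^T)\big),$$

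where the $y_i$ are uniform signs and all these variables are independent. The observed labels are $\hat y_i=\beta_iy_i$, with $\beta_i=-1$ on $\mathcal B$ and $\beta_i=1$ on $\mathcal G$. A test pair $(x,y)$ is a fresh uncorrupted draw.

### 2.2 Architecture and learning algorithm

For $\alpha\in[0,1]$, let $\sigma(t)=\max(t,\alpha t)$, with $\dot\sigma(t)=1$ for $t\ge0$ and $\dot\sigma(t)=\alpha$ otherwise. Put $s_j=(-1)^j$ and

$$f(W,x)=\sum_{j=1}^{2m}s_j\,\sigma(\langle w_j,x\rangle),\qquad \operatorname{err}(W)=\mathbb P_{(x,y)}\big(yf(W,x)\le0\big).$$

We say $W$ *interpolates* if $\hat y_if(W,x_i)\ge1$ for all $i$, that is, if its hinge loss is zero. GD on the hinge loss is the iteration

$$w_j^{t+1}=w_j^t+\eta_ts_j\sum_{i:\ \hat y_if(W^t,x_i)<1}\dot\sigma(\langle w_j^t,x_i\rangle)\,\hat y_ix_i.\tag{3}$$

### 2.3 Reachable networks

**Definition 2.1.** A matrix $W$ is *reachable* from $W^0$ if there are $\varrho\in(0,1]$, numbers $T_i\ge0$ and coefficients $c_{ij}\in[\alpha T_i,T_i]$ such that

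$$w_j=\varrho\,w_j^0+s_j\sum_{i=1}^nc_{ij}\,\hat y_ix_i\qquad\text{for all }j\in[2m].$$

Reachability is preserved by multiplying $W$ by a number in $(0,1]$. It is also preserved by adding a nonnegative multiple of $\hat y_i\nabla_Wf(\widetilde W,x_i)$, for any $\widetilde W$. The definition thus covers GD and SGD on any nonincreasing loss, with arbitrary step sizes, example weights, batch order, momentum, decoupled weight decay and stopping time. These choices may depend on the data, and even on $v$ and $\mathcal B$. With $W^0=0$ it also covers every KKT point of margin maximization, as in Frei et al. (2023). It does not cover the square loss or coordinatewise preconditioning.

Throughout, with $1/0=\infty$, let

$$q=\min\{2m,\ n,\ 1/\alpha\},\qquad L=\log(eq).$$

**Assumption 1.** For a given $\epsilon>0$, one of the following holds.

- **(S)** The initialization is small: $\sum_j\|w_j^0\|\le\epsilon\sqrt{k/L}$. It may depend on the data.
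- **(R)** The initialization is independent of the data and has arbitrary size. Either it is *paired*, meaning $w^0_{2l-1}=w^0_{2l}$ for all $l$, or its entries are i.i.d. $\mathcal N(0,R^2)$ for some $R>0$. In addition, $m\le n^{10}$, $\gamma\le\epsilon/\sqrt{n\log n}$ and $k\ge\epsilon^{-2}\log n$.

## 3 Main results

Our first result holds simultaneously for all reachable networks.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $\epsilon\le1/C$, $d\ge Cn$, $k\le n/3$ and $\gamma\ge20/n$. Under Assumption 1, with probability at least $1-C/n-2e^{-\epsilon^2k/2}$, every interpolating $W$ reachable from $W^0$ satisfies

$$\operatorname{err}(W)\ge\frac12\,\Phi\left(-\Big(1+C\epsilon+C\sqrt{\frac{nL}{d}}\Big)\sqrt{\frac dV}\right).$$

Without the conditions $k\le n/3$ and $\gamma\ge20/n$, the same holds with $\theta^2k$ in place of $V$. In case (S), a single event serves for all $m$, $\alpha$ and $W^0$.

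The proof is in Appendix B. Since $\theta\ge1/2$ and $\frac12\Phi(-t)\ge e^{-Ct^2}$ for $t\ge1$, the theorem gives

$$\operatorname{err}(W)\ge\exp\big(-C(d+nL)/k\big).\tag{4}$$

Suppose the noise rate is constant and $Cn\le d=O(n)$. By (4), none of these methods has vanishing error if the leak is a positive constant or the width is bounded.

The assumptions behind (1) require $\sum_j\|w_j^0\|\le2\sqrt\alpha/\min_i\|x_i\|$. On the event of the theorem $\min_i\|x_i\|\ge1/2$, and $\alpha L\le1$ always. So (S) holds with $\epsilon=1/C$ once $k$ exceeds a constant, and we obtain the following.

**Corollary 3.2.** Let $W$ be the output of GD under Assumption 1 of Karhadkar et al. (2024), and let $\delta\in(0,1)$. If $d\ge Cn$ and $k\ge C\log(2/\delta)$, then with probability at least $1-\delta-C/n$,

$$\operatorname{err}(W)\ge\exp\Big(-C\,\frac{d+n\log(e/\alpha)}{k}\Big).$$

Our second result shows that $V$ is the right constant.

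**Theorem 3.3.** Fix $\rho>0$, and let $n\to\infty$ with $\alpha\in[0,1]$ arbitrary and

$$\rho n\le k\le\frac n3,\qquad \frac{20}{n}\le\gamma=o\Big(\frac1{\sqrt{n\log n}}\Big),\qquad \frac{d}{n\log(\gamma n)}\to\infty,\qquad d\le n^2.$$

Take $m=n^6$ and $w^0_{2l-1}=w^0_{2l}=n^4\xi_l$, with independent $\xi_l\sim\mathcal N(0,I_d)$. Run (3) with $\eta_0=n/m$ and $\eta_t=1/(2mn)$ for $t\ge1$. With probability tending to one, GD stops after finitely many steps at an interpolating $W$ with

$$\operatorname{err}(W)\le\exp\Big(-(1-o(1))\frac{d}{2V}\Big).$$

The proof is in Appendix C. The algorithm uses no knowledge of $v$, $\gamma$, $k$ or $\mathcal B$. When $\gamma=\Theta(1/n)$, the ratio $d/n$ may grow arbitrarily slowly. The construction satisfies (R) with $\epsilon=\max\{\gamma\sqrt{n\log n},\sqrt{(\log n)/k}\}\to0$, so the two theorems match.

**Corollary 3.4.** In the regime of Theorem 3.3, suppose that $\alpha>0$ is fixed or that $d/(n\log n)\to\infty$. Consider all methods that return a reachable interpolating network and satisfy Assumption 1 with $\epsilon\to0$ and $\epsilon^2k\to\infty$. The smallest test error achievable with high probability is

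$$\exp\Big(-(1+o(1))\frac d{2V}\Big).$$

The initialization matters here. From $W^0=0$, neurons of equal sign remain equal under (3). The network is then a linear function multiplied by a factor in $[\alpha,1]$. That linear function also interpolates, is reachable with leak one, and has no larger error. Hence GD from zero obeys Theorem 3.1 with $\theta=1$, and its exponent is strictly suboptimal for every fixed $\alpha<1$.

## 4 The cost of fitting a corrupted label: insight from linear models

This section explains the formula for $V$ informally. We treat the noise vectors as orthonormal, divide the inputs by $\sqrt{1-\gamma}$, and consider $w=\sum_ic_i\hat y_ix_i$.

**1. Express the error through the coefficients.** The test margin has mean $A=r(\sum_{\mathcal G}c_i-\sum_{\mathcal B}c_i)$ and variance $\|c\|^2/d$. The exponent is $dA^2/(2\|c\|^2)$.

**2. Bound the corrupted coefficients.** A corrupted point has margin $c_i-A$, so fitting it requires $c_i\ge A$.

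**3. Bound the clean coefficients.** To maintain the signal, the clean coefficients must sum to at least $kA+A/r$. Cauchy–Schwarz gives $\|c\|^2\ge VA^2$ with $\theta=1$.

### 4.1 From linear models to leaky ReLU networks

Write $\sigma(t)=\mu t+\nu|t|$, and set

$$\mu=\frac{1+\alpha}2,\qquad\nu=\frac{1-\alpha}2,\qquad\kappa=\frac{1+\alpha^2}{1+\alpha},\qquad\text{so that }\theta=\frac\mu\kappa.$$

Apply Step 1 to $\sum_js_jw_j$, whose coefficients are $c_i=\sum_jc_{ij}$. Averaged over the two clusters, the signal gives the network a margin of $\mu A$. If half of the neurons are active on $x_i$ throughout training, the updates from $x_i$ raise its margin by $\kappa c_i$. Step 2 becomes $c_i\ge\theta A$, which gives (2).

The lower bound must rule out two ways of doing better. A method could arrange more favorable activation patterns, which Lemma B.2 excludes. It could also use correlations between noise vectors to fit many labels at once. Singular value bounds alone control this effect only with $q$ in place of $L$. Lemma B.1 obtains the logarithm by viewing the even part of the network as a Rademacher process in the cluster labels.

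## 5 Conclusion

We have identified the best error exponent that gradient methods can achieve while fitting label noise with a two-layer leaky ReLU network. It depends on the leak only through a bounded factor, and lazy training attains it.

Our construction needs a constant noise rate, a moderate signal and a large initialization. We have not shown that the constant is attained for stronger signals, or from small initialization when $\alpha<1$. In particular, the exact exponent of the algorithm in (1) remains open. We also do not know whether the term $nL$ in (4) is necessary.

## Appendix A. Preliminaries on random vectors

We use the following standard facts (Vershynin, 2010, 2018), with the convention $\operatorname{sgn}0=1$.

- *Hoeffding's inequality.* For independent uniform signs $y_i$, $\mathbb P(|\sum_iy_ia_i|>t\|a\|)\le2e^{-t^2/2}$. An average of $m$ independent $[0,1]$-valued variables deviates from its mean by $t$ in a given direction with probability at most $e^{-2mt^2}$.
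- *Gaussian concentration.* A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- *Singular values.* For $p\le p'$, all singular values of a standard Gaussian $p\times p'$ matrix lie within $\sqrt p+t$ of $\sqrt{p'}$ with probability at least $1-2e^{-t^2/2}$.
- *Counting.* The unit sphere of $\mathbb R^p$ has a $\frac12$-net of size at most $5^p$. By the Sauer–Shelah lemma, the vectors in a subspace of $\mathbb R^k$ of dimension at most $p$ have at most $\sum_{l\le p}\binom kl$ sign patterns.

**Normalization.** From now on we divide all inputs by $\sqrt{1-\gamma}$ and multiply all weights by $\sqrt{1-\gamma}$. This preserves outputs, reachability and Assumption 1, and multiplies the step sizes in (3) by $1-\gamma$. We then have

$$x_i=y_i\bar x_i,\qquad \bar x_i=\sqrt r\,v+u_i,\qquad u_i=y_in_i,\qquad\hat y_ix_i=\beta_i\bar x_i.$$

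By symmetry, the $u_i$ have the law of the $n_i$ and are independent of $(y_i)$. Likewise a test point is $x=y\bar x$, with $\bar x=\sqrt rv+u$ independent of $y$.

Let $U$ have rows $\beta_iu_i$, and put $E=UU^T-I$. For $1\le p\le n$, let $\ell_p=p\log(en/p)$, so that $\max\{p,\log(en)\}\le\ell_p\le n$. Finally, set

$$g=\frac{k+1/(\theta r)}{n-k},\qquad N=k+(n-k)g^2,\qquad\text{so that }V=\theta^2N.\tag{5}$$

If $k\le n/3$ and $\gamma\ge20/n$, then $g\le0.65$.

**Lemma A.1.** Let $d\ge Cn$. With probability at least $1-n^{-2}$, for every nonempty $J\subset[n]$, the principal submatrix of $E$ on $\mathcal B\cup J$ has norm at most $C\sqrt{(k+\ell_{|J|})/d}$. In particular, $\|E\|\le C\sqrt{n/d}\le1/4$.

*Proof.* For $|J|=p$, the corresponding rows of $\sqrt d\,U$ form a standard Gaussian matrix on $v^\perp$ with at most $k+p$ rows. Apply the singular value bound with $t^2=10\ell_p$. There are at most $e^{\ell_p}$ such sets, so the total failure probability is at most $\sum_p2e^{-4\ell_p}\le n^{-2}$. ∎

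For a network $W$, put $w_{\rm lin}=\sum_js_jw_j$ and $A=\sqrt r\langle w_{\rm lin},v\rangle$. Let $z$ be the projection of $w_{\rm lin}$ onto $v^\perp$. The next observation is due to Karhadkar et al. (2024).

**Lemma A.2.** If $A\le0$, then $\operatorname{err}(W)\ge1/4$. If $z\ne0$, then $\operatorname{err}(W)\ge\frac12\Phi(-A\sqrt d/\|z\|)$.

*Proof.* We have $f(W,\bar x)-f(W,-\bar x)=2\mu(A+\langle z,u\rangle)$. When this is nonpositive, at least one of the two values of $y$ gives an error. Also $\langle z,u\rangle\sim\mathcal N(0,\|z\|^2/d)$. ∎

## Appendix B. The lower bound

We may assume that $n$ exceeds a large constant. Put $\bar y=k^{-1}\sum_{i\in\mathcal B}y_i$ and $\tilde y_i=y_i-\bar y$ for $i\in\mathcal B$.

### B.1 Correlations between noise vectors

**Lemma B.1.** Fix $U$ satisfying Lemma A.1, and fix $\zeta\in\mathbb R^{\mathcal B}$. With probability at least $1-n^{-12}$ over $(y_i)$, the following hold for all $a,a'\in\mathbb R$, $b\in\mathbb R^n$ and $q\in[1,n]$:

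$$\Big|\sum_{i\in\mathcal B}\tilde y_i\big(|a+\zeta_i|-|a'+\zeta_i|\big)\Big|\le C\sqrt{k\log n}\,|a-a'|,\tag{6}$$

$$\Big|\sum_{i\in\mathcal B}\tilde y_i\big(|a+\zeta_i+(Eb)_i|-|a+\zeta_i|\big)\Big|\le C\sqrt{\frac{k\log(eq)}d}\Big(\|b\|_1+\sqrt{\frac nq}\,\|b\|\Big).\tag{7}$$

*Proof.* Centering is an orthogonal projection. Hence Hoeffding's inequality also holds for $\tilde y$, and $\|\tilde y\|\le\sqrt k$.

The vector $(\operatorname{sgn}(a+\zeta_i))_i$ takes at most $k+1$ values as $a$ varies. Except with probability $n^{-13}$, each has inner product at most $C\sqrt{k\log n}$ in absolute value with $\tilde y$. Integrating in $a$ gives (6).

For $J\subset[n]$ of size $p\ge1$, let $\Sigma_J$ be the set of sign patterns of $(a+\zeta_i+(Eb)_i)_{i\in\mathcal B}$, where $a\in\mathbb R$ and $b$ is supported on $J$. These vectors lie in a subspace of dimension at most $p+2\le3p$. Thus

$$|\Sigma_J|\le\sum_{l\le3p}\binom{3n}l\le e^{3\ell_p}.$$

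Take $\varsigma\in\Sigma_J$, and take $b'$ in a $\frac12$-net of the unit sphere of $\mathbb R^J$. By Lemma A.1, the vector $(\varsigma_i(Eb')_i)_{i\in\mathcal B}$ has norm at most $C\sqrt{(k+\ell_p)/d}$. By Hoeffding's inequality and Cauchy–Schwarz, except with probability $2e^{-20\ell_p}$, its inner product with $\tilde y$ has absolute value at most

$$C\min\{\sqrt{\ell_p},\sqrt k\}\sqrt{(k+\ell_p)/d}\le C\sqrt{k\ell_p/d}.$$

There are at most $e^{6\ell_p}$ triples $(J,\varsigma,b')$ for each $p$. Take a union bound and pass from the net to the sphere. Except with probability $n^{-13}$,

$$\Big|\sum_{i\in\mathcal B}\tilde y_i\varsigma_i(Eb')_i\Big|\le C\sqrt{k\ell_{|J|}/d}\;\|b'\|\tag{8}$$

for all nonempty $J$, all $\varsigma\in\Sigma_J$ and all $b'$ supported on $J$.

We now use a block decomposition of the kind familiar from compressed sensing (Candès et al., 2006). Let $p_0=\lceil n/q\rceil$. Sort the coordinates of $b$ by decreasing magnitude. Split them into consecutive blocks of sizes $p_0,2p_0,4p_0,\dots$, the last possibly shorter, and let $b^{(0)},b^{(1)},\dots$ be the restrictions of $b$ to these blocks.

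Add the blocks one at a time, using

$$|t+t'|-|t|=\int_0^1\operatorname{sgn}(t+st')\,t'\,ds.$$

At stage $l$, every sign pattern in the integral belongs to $\Sigma_J$, where $J$ is the union of blocks $0,\dots,l$. Since $p_0\le|J|\le2^{l+1}p_0$, we have $\ell_{|J|}\le2^{l+1}p_0\log(eq)$. By (8), the left side of (7) is at most

$$C\sqrt{k\log(eq)/d}\,\sum_l\sqrt{2^lp_0}\,\|b^{(l)}\|.$$

The term $l=0$ of the sum is at most $\sqrt{2n/q}\,\|b\|$. For $l\ge1$, each entry of block $l$ is bounded by the average magnitude in block $l-1$. Therefore $\sqrt{2^lp_0}\,\|b^{(l)}\|\le2\|b^{(l-1)}\|_1$. Summing proves (7). ∎

### B.2 The margin a point can gain from its own updates

**Lemma B.2.** Let $t_0=4\alpha/(1+\alpha)^2\le1$. If a random variable $X$ takes values in $[\alpha T,T]$ and has mean $x$, then

$$\mu x+\nu\,\mathbb E|X-t_0|\le\kappa x+\tfrac14(1-x)^2.$$

*Proof.* The case $\alpha=1$ is immediate, so let $\alpha<1$. Put $b=2\alpha/(1+\alpha)$. Then

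$$\mu t_0=\sqrt{\alpha t_0}=b,\qquad\nu t_0=b(1-b),\qquad\kappa=1+\alpha-b.$$

If $T\le t_0$, the left side equals $\alpha x+b(1-b)=\kappa x+(1-b)(b-x)$. The last product is at most $(1-x)^2/4$, since its factors sum to $1-x$.

If $T>t_0$, write the left side as $x-\nu t_0+(1-\alpha)\mathbb E(t_0-X)_+$. We claim that

$$(1-\alpha)\,\mathbb E(t_0-X)_+\le(\sqrt{t_0}-\sqrt{\alpha x})^2.$$

This is trivial when $t_0\le\alpha T$. Otherwise, bound the convex function $(t_0-X)_+$ by its chord on $[\alpha T,T]$. This gives

$$(1-\alpha)\,\mathbb E(t_0-X)_+\le t_0+\alpha x-\alpha T-t_0x/T,$$

and the claim follows from $\alpha T+t_0x/T\ge2\sqrt{\alpha t_0x}$.

The left side of the lemma is therefore at most $\kappa x+b(1-\sqrt x)^2$. Finally, $x\ge\alpha t_0=b^2$, so $b\le\sqrt x\le(1+\sqrt x)^2/4$. ∎

### B.3 Proof of Theorem 3.1

We work on the event that Lemma A.1 holds, that $|\bar y|\le\epsilon$, and that Lemma B.1 holds for the vectors $\zeta$ specified below. In case (S) this is only $\zeta=0$. In case (R) there are $2m\le2n^{10}$ vectors, all determined by $(U,W^0)$ and so independent of $(y_i)$. Together with the Gaussian estimates in Step 4, this event has the stated probability.

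We may take $\varrho=1$: replace $W^0$ by $\varrho W^0$ in case (S), and $W$ by $W/\varrho$ in case (R). By Lemma A.2 we may assume $A>0$. With $\Delta=\epsilon+\sqrt{nL/d}$, it suffices to prove

$$A\sqrt V\le(1+C\Delta)\|z\|.\tag{9}$$

**Step 1: the coefficients.** Let $c^j=(c_{ij})_{i\in[n]}$, and let $c=\sum_jc^j$ have entries $c_i$. Nonnegativity gives

$$\sum_j\|c^j\|_1=\|c\|_1\le\sqrt n\,\|c\|.$$

We also have $\sum_j\|c^j\|\le\sqrt q\,\|c\|$. For $q=n$ this follows from the last display. For $q=2m$ it follows from $\sum_j\|c^j\|^2\le\|c\|^2$. For $q=1/\alpha$, the inequalities $c_{ij}\ge\alpha c_{ij'}$ give $\langle c^j,c^{j'}\rangle\ge\alpha\|c^j\|\|c^{j'}\|$, which we sum over $j,j'$.

Hence the right sides of (7), for $b=-s_jc^j$ and $j\in[2m]$, sum to at most

$$C\sqrt{knL/d}\;\|c\|.\tag{10}$$

**Step 2: the constraints of the corrupted points.** Put $a_j=\sqrt r\langle w_j,v\rangle$ and $\zeta_{ij}=\langle w_j^0,u_i\rangle$. Define $a_j^0$, $w^0_{\rm lin}$ and $z^0$ from $W^0$ in the same way as $a_j$, $w_{\rm lin}$ and $z$. Then

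$$a_j=a_j^0+s_jr\langle\beta,c^j\rangle,\qquad \frac Ar=\langle\beta,c\rangle+\frac{\langle w^0_{\rm lin},v\rangle}{\sqrt r},\qquad z=z^0+U^Tc.\tag{11}$$

For $i\in\mathcal B$ we have

$$\langle w_j,\bar x_i\rangle=a_j-s_jc_{ij}+\zeta_{ij}-s_j(Ec^j)_i$$

and

$$1\le\hat y_if(W,x_i)=-\mu\langle w_{\rm lin},\bar x_i\rangle-\nu y_i\sum_js_j|\langle w_j,\bar x_i\rangle|.$$

Inside the absolute values, replace each $c_{ij}$ by a common level $t\ge0$. The triangle inequality gives

$$1+\mu A\le\mu c_i+\nu\sum_j|c_{ij}-t|+\mathcal E_i(t),\tag{12}$$

where

$$\mathcal E_i(t)=\mu(Ec)_i-\mu\langle z^0,u_i\rangle-\nu y_iQ_i,\qquad Q_i=\sum_js_j\big|a_j-s_jt+\zeta_{ij}-s_j(Ec^j)_i\big|.$$

We will average (12) over $\mathcal B$ with the weights $\pi_i=1/(k(1+\bar yy_i))$, which give both clusters equal mass. They satisfy

$$\sum_{i\in\mathcal B}\pi_i=1,\qquad 0<\pi_i\le\frac{1+2\epsilon}k,\qquad\|\pi\|\le\frac2{\sqrt k},\qquad\pi_iy_i=\frac{\tilde y_i}{k(1-\bar y^2)}.$$

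In particular, $|\sum_i\pi_i(Ec)_i|\le C\sqrt{n/d}\,\|c\|/\sqrt k$.

Let $\Lambda=\max\{\|c\|,\|z^0\|\}$. The next two steps show that $\Lambda>0$ and that

$$\sum_{i\in\mathcal B}\pi_i\mathcal E_i(t)\le\frac{C\Delta\Lambda}{\sqrt k}\qquad\text{whenever }0\le2mt\le\frac\Lambda{\sqrt k},\tag{13}$$

$$|\langle w^0_{\rm lin},v\rangle|\le C\Delta\Lambda,\qquad\Lambda\le\big(1+C\epsilon+C\sqrt{n/d}\big)\|z\|.\tag{14}$$

**Step 3: case (S).** Put $\lambda=\sum_j\|w_j^0\|$. Deleting $z^0$ and all $\zeta_{ij}$ changes $\sum_i\pi_i\mathcal E_i(t)$ by at most $\|\pi\|\|U\|\lambda\le C\lambda/\sqrt k$. Next use (7) with $\zeta=0$ to delete the terms $(Ec^j)_i$ from $\sum_i\tilde y_iQ_i$, at cost (10). What remains of $Q_i$ does not depend on $i$, and $\sum_i\tilde y_i=0$. Thus, for every $t\ge0$,

$$\sum_{i\in\mathcal B}\pi_i\mathcal E_i(t)\le\frac{C}{\sqrt k}\Big(\sqrt{nL/d}\,\|c\|+\lambda\Big).$$

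Averaging (12) with $t=0$ now gives $\sqrt k\le C\sqrt L\|c\|+C\lambda$. Since $\lambda\le\epsilon\sqrt{k/L}$ and $\epsilon$ is small, we obtain $\|c\|\ge\sqrt{k/L}/C$. Hence $\lambda\le C\epsilon\|c\|$ and $\Lambda=\|c\|>0$.

This proves (13) and the first part of (14). The second part follows from $\|z\|\ge(1-\|E\|)\|c\|-\lambda$.

**Step 4: case (R).** Apply Lemma B.1 with $\zeta=(\zeta_{ij})_{i\in\mathcal B}$ for each $j$. By (7), deleting the terms $(Ec^j)_i$ from $\sum_i\tilde y_iQ_i$ costs at most (10). By (6), (11) and $r\le2\gamma$, replacing each $a_j-s_jt$ by $a_j^0$ then costs at most

$$C\sqrt{k\log n}\,\big(r\sqrt n\,\|c\|+2mt\big)\le C\epsilon\sqrt k\,\Lambda.$$

We are left with $\sum_i\tilde y_iF_i$, where $F_i=\sum_js_j|\langle w_j^0,\bar x_i\rangle|$. We claim that

$$\frac1{\sqrt k}\Big|\sum_{i\in\mathcal B}\tilde y_iF_i\Big|+\|Uz^0\|+|\langle w^0_{\rm lin},v\rangle|\le C\sqrt{n/d}\,\|z^0\|.\tag{15}$$

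For paired rows, both sides vanish. For i.i.d. entries, $w^0_{\rm lin}\sim\mathcal N(0,2mR^2I)$ is independent of $U$. Given $U$, each $F_i$ has mean zero because $\sum_js_j=0$, and it is a $CR\sqrt m$-Lipschitz function of $W^0/R$. So, except with probability $C/n$,

$$\|z^0\|\ge R\sqrt{md},\qquad\|Uz^0\|\le C\sqrt{n/d}\,\|z^0\|,\qquad|\langle w^0_{\rm lin},v\rangle|+\max_i|F_i|\le CR\sqrt{m\log n}.$$

Hoeffding's inequality also gives $|\sum_i\tilde y_iF_i|\le C\sqrt{k\log n}\max_i|F_i|$, except with probability $1/n$. Since $\log n\le\sqrt n$, (15) follows.

This proves (13) and the first part of (14). For the second part,

$$\|z\|^2=\|z^0\|^2+2\langle Uz^0,c\rangle+c^T(I+E)c\ge\big(1-C\sqrt{n/d}\big)\big(\|z^0\|^2+\|c\|^2\big).$$

Finally, $\Lambda>0$. In the i.i.d. case $z^0\ne0$. In the paired case $c=0$ would give $f(W,\cdot)=0$, which does not interpolate.

**Step 5: combining the corrupted and clean points.** Set $S=\Lambda/\sqrt N$ and $t=t_0S/(2m)$. Since $N\ge k$, (13) applies. Use Lemma B.2 with $X=2mc_{ij}/S$ and $j$ uniform on $[2m]$. It gives

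$$\mu c_i+\nu\sum_j|c_{ij}-t|\le\kappa\phi_i,\qquad\phi_i=c_i+\frac{(c_i-S)^2}{4\kappa S}.$$

Averaging (12) therefore yields

$$k\theta A\le(1+2\epsilon)\sum_{i\in\mathcal B}\phi_i+C\Delta\sqrt k\,\Lambda.\tag{16}$$

Since $\kappa\ge2\sqrt2-2$ and $g\le0.65$, we have $1+g\le2\kappa$. Consequently

$$(1+g)\phi_i-gc_i\le\frac{c_i^2+S^2}{2S}\quad(i\in\mathcal B),\qquad gc_i\le\frac{c_i^2+g^2S^2}{2S}\quad(i\in\mathcal G).$$

Sum these inequalities and use $\phi_i\ge c_i\ge0$ to get

$$\sum_{i\in\mathcal B}\phi_i\le(1+g)\sum_{i\in\mathcal B}\phi_i+g\langle\beta,c\rangle\le\frac{\|c\|^2+NS^2}{2S}\le\sqrt N\,\Lambda.\tag{17}$$

By (5), $\theta N=(1+g)k\theta+g/r$. Also $g/\sqrt r\le\sqrt N$, because $1/r\le n-k$. Combining (11), (14), (16) and (17) gives

$$\theta NA=(1+g)k\theta A+\frac{gA}r\le(1+C\Delta)\sqrt N\,\Lambda.$$

Divide by $\sqrt N$ and apply the second part of (14), whose factor is bounded by a constant. This proves (9).

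For general $k$ and $\gamma$, run Step 5 with $g=0$ and $N=k$. No other step used $k\le n/3$ or $\gamma\ge20/n$. ∎

## Appendix C. Gradient descent attains the bound

We prove Theorem 3.3. In this appendix constants may depend on $\rho$. Fix a small $\delta\in(0,1/10)$. All statements hold for large $n$, with probability tending to one. We have $\|E\|=o(1)$, $rn\ge20$, $nr^2=o(1)$ and $\frac12\le\|x_i\|^2\le2$. Put

$$K=2n(1-\gamma),\qquad h=\frac1{2n^2},\qquad\omega=\mu^2+\nu^2\ge\frac12,\qquad\text{so that }\theta=\frac{\mu^2}\omega.$$

### C.1 Linearization

For $\tau\in\mathbb R^n_{\ge0}$, define $W(\tau)$ by

$$w_j=\sqrt{1-\gamma}\,n^4\xi_l+\frac{s_jK}{2m}\,b_l\quad(j=2l-1,\,2l),\qquad b_l=\sum_i\tau_i\dot\sigma(\langle\xi_l,x_i\rangle)\hat y_ix_i.$$

The empirical tangent kernel and its mean over the $\xi_l$ are

$$\Theta_m(x,x')=\frac{\langle x,x'\rangle}m\sum_l\dot\sigma(\langle\xi_l,x\rangle)\dot\sigma(\langle\xi_l,x'\rangle),\qquad\Theta(x,x')=\mu^2\langle x,x'\rangle+\nu^2\psi(x,x').$$

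Here we used $\dot\sigma=\mu+\nu\operatorname{sgn}$, and the formula for the correlation of Gaussian signs gives

$$0\le\psi(x,x')=\frac2\pi\langle x,x'\rangle\arcsin\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\le\frac{\langle x,x'\rangle^2}{\|x\|\|x'\|}.\tag{18}$$

Call $x\neq0$ *regular* if both of the following hold:

1. At most $2m/n^2$ indices $l$ satisfy $|\langle\xi_l,x\rangle|\le n^{-2}\|x\|$.
2. $|\Theta_m(x,x_i)-\Theta(x,x_i)|\le n^{-2}\|x\|\|x_i\|$ for all $i$.

By Hoeffding's inequality, a fixed $x$ fails to be regular with probability at most $(2n+1)e^{-2n^2}$. So all training points are regular. By Fubini's theorem and Markov's inequality, the irregular test points have measure at most $e^{-n^2}$. Also, $|\langle\xi_l,x_i\rangle|\ge n^{-15/2}\|x_i\|$ for all $i,l$, except with probability $n^{-1/2}$.

Suppose $\|\tau\|=O(\sqrt n)$, so that $\|b_l\|=O(n)$. After division by $\sqrt{1-\gamma}\,n^4$, each row of $W(\tau)$ is within $O(n^{-8})$ of its $\xi_l$. No activation on a training point changes, and so

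$$\hat y_if(W(\tau),x_i)=K(H\tau)_i,\qquad H_{ii'}=\hat y_i\hat y_{i'}\Theta_m(x_i,x_{i'}).$$

At a regular point with $\|x\|\le2$, at most $2m/n^2$ pairs change activation. Each contributes a linearization error of $O(Kn/m)$. Hence

$$K^{-1}f(W(\tau),x)=\sum_i\tau_i\hat y_i\Theta(x,x_i)+O(1/n).\tag{19}$$

The initial network is identically zero, so the first step of GD produces $W(\mathbf 1)$. As long as the coefficient vectors have norm $O(\sqrt n)$, the subsequent iterates are $W(\tau^t)$, where

$$\tau^0=\mathbf 1,\qquad\tau^{t+1}=\tau^t+h\mathbf 1_{\mathcal F_t},\qquad\mathcal F_t=\{i:(H\tau^t)_i<1/K\}.\tag{20}$$

We analyze (20) directly and verify the norm bound along the way.

Put $H_0=\mu^2r\beta\beta^T+\omega I$, and write $H=H_0+\mu^2E+D$. We have $\psi(x_i,x_i)=1+r+E_{ii}$. For $i\ne i'$, (18) gives $\psi(x_i,x_{i'})\le4r^2+4E_{ii'}^2$. Every absolute row sum of the symmetric matrix $D$ is therefore at most

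$$r+\|E\|+4nr^2+4\|E\|^2+O(1/n)=o(1).$$

With $\|a\|_H^2=a^THa$, it follows that

$$\|a\|_H^2\ge\tfrac14r\langle\beta,a\rangle^2+\tfrac14\|a\|^2,\qquad\|H\|=O(rn).\tag{21}$$

### C.2 Training dynamics

We compare (20) with the path $\tau(p)=\mathbf 1_{\mathcal G}+p\mathbf 1_{\mathcal B}$, $p\ge1$, on which only corrupted points are updated. Let $\tau^*=\tau(1/g)$. Note that $3/2<1/g\le1/\rho$.

**Lemma C.1.** All iterates of (20) have norm $O(\sqrt n)$. After finitely many steps $\mathcal F_t$ is empty, and the final vector $\tau$ satisfies

$$r|\langle\beta,\tau-\tau^*\rangle|\le C\delta,\qquad\|\tau-\tau^*\|\le C\delta\sqrt n.$$

*Proof.* Put $M(p)=(\omega+\mu^2rk)(p-1/g)$. By (5),

$$(H_0\tau(p))_i=M(p)\quad(i\in\mathcal B),\qquad(H_0\tau(p))_i=\omega(1+p)-M(p)\ge1-M(p)\quad(i\in\mathcal G).$$

Define $p_\pm$ by $M(p_\pm)=\pm2\delta$, and put $P=1+1/\rho$. Then $1\le p_-<p_+\le P$ and $|p_\pm-1/g|\le C\delta/(rn)$.

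Let $E^\circ$ be $E$ with its diagonal removed, and set

$$\chi_i=\Big(|(E^\circ\mathbf 1_{\mathcal G})_i|+P|(E^\circ\mathbf 1_{\mathcal B})_i|-\delta/2\Big)_+.$$

The diagonal of $E$ and the absolute row sums of $D$ are $o(1)$. Hence

$$|((H-H_0)\tau(p))_i|\le\delta+\chi_i\qquad(1\le p\le P).\tag{22}$$

Given $u_i$ with $\|u_i\|^2\le2$, both random terms in $\chi_i$ are centered Gaussians of variance at most $2n/d$. The conditional mean of $\chi_i+\chi_i^2$ is thus at most $C\exp(-\delta^2d/(Cn))$. This is $o(1/(rn))$ by the assumption on $d$. Markov's inequality gives

$$\sum_i(\chi_i+\chi_i^2)\le\delta^2/r.\tag{23}$$

*First phase.* Let $t_1=\lfloor(p_--1)/h\rfloor$ and $\bar\tau^t=\tau(1+th)$. For $t\le t_1$, (22) gives the following.

- If $i\in\mathcal F_t\setminus\mathcal B$, then $(H\tau^t)_i<1/K$ and $(H\bar\tau^t)_i\ge1-\delta-\chi_i$.
- If $i\in\mathcal B\setminus\mathcal F_t$, then $(H\tau^t)_i>0$ and $(H\bar\tau^t)_i\le\chi_i$.

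Therefore $\langle\mathbf 1_{\mathcal F_t}-\mathbf 1_{\mathcal B},H(\tau^t-\bar\tau^t)\rangle\le\sum_i\chi_i$. By (23),

$$\|\tau^{t+1}-\bar\tau^{t+1}\|_H^2\le\|\tau^t-\bar\tau^t\|_H^2+2h\delta^2/r+h^2n\|H\|.$$

Now $t_1h\le P$ and $hn\|H\|=O(r)=o(1/r)$. Summing gives

$$\|\tau^t-\bar\tau^t\|_H\le C\delta/\sqrt r\qquad(t\le t_1).\tag{24}$$

*Second phase.* Let $\tau^\dagger=\tau(p_+)+H^{-1}\chi$. By (22), $(H\tau^\dagger)_i\ge\delta$ for every $i$. By (21) and (23),

$$\|H^{-1}\chi\|_H\le2\delta/\sqrt r,\qquad\|\tau(p)-\tau^*\|_H\le Cn\sqrt r\,|p-1/g|.$$

Both $p_+$ and $1+t_1h$ lie within $C\delta/(rn)$ of $1/g$. Together with (24), this shows that $\tau^\dagger$ and $\tau^{t_1}$ lie within $C\delta/\sqrt r$ of $\tau^*$ in the $H$-norm. For every $t$,

$$\|\tau^{t+1}-\tau^\dagger\|_H^2-\|\tau^t-\tau^\dagger\|_H^2\le-h|\mathcal F_t|\big(2\delta-2/K-h\|H\|\big)\le-h\delta|\mathcal F_t|.$$

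The iteration therefore terminates, and $\|\tau^t-\tau^*\|_H\le C\delta/\sqrt r$ for all $t\ge t_1$. All claims follow from this bound, (21), (24) and $1/r\le n$. ∎

By induction on $t$, GD follows (20) throughout and stops at the interpolating network $W(\tau)$.

### C.3 Test error

By (5), $r\langle\beta,\tau^*\rangle=1/(\theta g)\ge1$ and $\|\tau^*\|=\sqrt N/g\ge\sqrt n$. Lemma C.1 and $\|E\|=o(1)$ give

$$r\langle\beta,\tau\rangle\ge\frac{1-C\delta}{\theta g},\qquad\|U^T\tau\|\le(1+C\delta)\frac{\sqrt N}g.\tag{25}$$

Let $x=y(\sqrt rv+u)$ be a regular test point with $\frac12\le\|x\|^2\le2$. The norm condition fails with probability at most $2e^{-d/C}$. Put $Z=\|\operatorname{diag}(\tau)^{1/2}Uu\|$. By (18) and (19),

$$K^{-1}yf(W(\tau),x)\ge\mu^2\big(r\langle\beta,\tau\rangle+\langle U^T\tau,u\rangle\big)-4r^2\|\tau\|_1-4Z^2-O(1/n).$$

Here $r^2\|\tau\|_1=O(nr^2)=o(1)$ and $\mathbb EZ^2\le2\|\tau\|_1/d=o(1)$. Since $\|\tau\|_\infty=O(\sqrt n)$, the variable $Z$ is an $O(n^{1/4}/\sqrt d)$-Lipschitz function of the standard Gaussian vector $\sqrt d\,u$ on $v^\perp$. Thus

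$$\mathbb P(Z^2>\delta)\le2\exp\big(-\delta d/(C\sqrt n)\big).$$

Outside these exceptional events, an error requires $\langle U^T\tau,u\rangle\le-(1-C\delta)/(\theta g)$. The Gaussian tail bound, (25) and $V=\theta^2N$ give

$$\operatorname{err}(W(\tau))\le\exp\Big(-(1-C\delta)\frac d{2V}\Big)+e^{-n^2}+2e^{-d/C}+2e^{-\delta d/(C\sqrt n)}.$$

We have $V=\Theta(n)$, so $d/V=\Theta(d/n)$ tends to infinity and is $O(n)$. The last three terms are therefore negligible compared with the first. Since $\delta$ can be taken arbitrarily small, Theorem 3.3 follows. ∎
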